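# A Direct Proof of the Min-Cut Bound for Equivalence Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Barman and Naughton protect repeatedly published data from equivalence attacks by means of one inequality: twice the size of the smallest attack is at least the minimum cut c of an associated graph. We prove this inequality in a single paragraph, with no auxiliary lemmas. The only assumption is the one under which the graph is defined, namely that each tuple occupies consecutive snapshots of one bucket. The proof gives more: every nonzero real combination of the published partitions involves at least c distinct tuples, and c is best possible. Separately, we give a short reduction for the NP-hardness of the exact attack size on unrestricted inputs. That reduction relies on the known hardness of the shortest vector problem.**

## I. Introduction

A publisher who releases an anonymized table many times must consider what the releases reveal in combination. He, Barman and Naughton [3] showed that a series of releases can reveal that two people share a sensitive value, even when it hides the value itself.

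Consider Table I, which is taken from their running example. It shows who belongs to one bucket at three times, together with the values published for that bucket. The last column is explained in Section III.

| Tuple | T₁ | T₂ | T₃ | Edge |
|---|---|---|---|---|
| Ellen | ✓ | ✓ | | 1 → 3 |
| Frank | ✓ | | | 1 → 2 |
| Harry | | ✓ | | 2 → 3 |
| Ian | | ✓ | ✓ | 2 → 0 |
| Jane | | ✓ | ✓ | 2 → 0 |
| *Values* | 1 cancer, 1 measles | 2 cancer, 2 measles | 1 cancer, 1 measles | |

TABLE I: Three snapshots of one bucket

Add the first and third snapshots and subtract the second. The values cancel, and so does every person except Frank and Harry. These two must therefore have the same disease.

The main theorem of [3], its Theorem 2, bounds the size of any such attack from below by a minimum cut. The privacy guarantee of their anonymization algorithm rests on this bound.

In this paper we prove the bound directly from the definitions. The idea is to label each snapshot with a running total of the adversary's weights. A tuple then survives the cancellation exactly when the two ends of its edge have different labels, and such edges must contain a cut.

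## II. Related Work

The attack model, the graph and the bound are due to [3], which builds on the m-invariance of Xiao and Tao [9]. That paper prepares for the bound with a partition of the matrices, a delta encoding, and three lemmas (its Lemmas 2–4). These pass from real to integer weights, from the whole series to one bucket, and from the original matrices to the encoded ones. Our proof needs none of the three. The proof of the bound itself is deferred in [3] to a manuscript [4], which we have not seen. Our comparison is therefore with the published development, and we cannot rule out overlap with [4].

The ingredients of our proof are classical. Turning a matrix with consecutive ones into a network goes back at least to Veinott and Wagner [7], and running totals of weights appear in the explanation of Lemma 4 in [3]. Differences of node labels are known as *tensions*, and their connection with cuts is standard [6]. Gusfield [1] used graph connectivity earlier to analyze disclosure in statistical tables. What we add is the observation that the combination formed by the adversary is already a tension, before any transformation of the matrices.

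The authors of [3] also state that the exact attack size is NP-hard to compute, by a reduction from the shortest vector problem. Hardness of that problem in the ℓ₁ norm under deterministic reductions was established only in 2026, by Wan [8]. Hair and Sahai [2] then strengthened it. We use this result in Section V and nowhere else.

## III. Preliminaries: Equivalence Attacks [3]

Suppose that N partitions have been published, covering n tuples. Counterfeits count as tuples.

**Definition 1.** *The **person matrix** S has one row for each partition and one column for each tuple. Its entry is 1 if the tuple lies in the partition, and 0 otherwise. The **value matrix** U has the same rows and one column for each sensitive value. Its entry is the number of times the value occurs in the partition.*

**Definition 2.** *An **equivalence attack** is a row vector W ∈ ℝᴺ such that WU = 0 and WS is a nonzero integer vector. Its **size** is ‖WS‖₁/2. The least size of an attack is Min_Eqi(S, U), taken to be ∞ if there is no attack.*

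In the publishing scheme of [3], all tuples with the same signature form a *bucket*, and each snapshot of a bucket is released as one partition. By m-invariance, a tuple stays in one bucket from its insertion to its deletion. Hence S has the following property, which we assume in this section and the next.

> **(L)** The rows of S are divided into buckets, each ordered by time. The rows containing any one tuple are consecutive rows of a single bucket.

**Definition 3.** *The **graph** G has a node for each row of S and a terminal node 0 for each bucket. Each tuple p contributes one edge aₚ → bₚ. Here aₚ is the first row containing p, and bₚ is the row of the bucket that follows the last row containing p. If no such row exists, bₚ is the terminal of the bucket.*

This is the graph built by Algorithm 1 of [3], with an edge of weight w drawn as w parallel edges. That algorithm places a unit of weight on aₚ → 0 when p is inserted, and moves it to aₚ → bₚ when p is deleted.

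**Definition 4.** *Ignore the directions of the edges of G. A **cut** of a connected component is a nonempty proper subset X of its nodes. Its **value** is the number of edges with exactly one end in X. We write c for the least value of a cut of any component.*

Equivalently, c is the least nonzero min-cut value among the components, as in [3].

**Example 1.** *The edges for Table I are listed in its last column. The nodes 1, 2, 3 form a triangle, and two parallel edges join node 2 to node 0. Thus c = 2.*

## IV. The Min-Cut Bound

### A. The bound and its proof

**Theorem 1.** *Let S satisfy (L). For every real vector W with WS ≠ 0, the vector WS has at least c nonzero entries. In particular, for every value matrix U,*

$$2\cdot \mathrm{Min\_Eqi}(S,U)\ \ge\ c .$$

*Proof.* Label each row v with the sum φ(v) of the weights that W gives to v and to all later rows of its bucket. Label the terminals with 0. By (L), every tuple p satisfies

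$$(WS)_p=\varphi(a_p)-\varphi(b_p). \tag{1}$$

Choose p with (WS)ₚ ≠ 0. In the component containing its edge, let X be the set of nodes with label φ(aₚ). Then X contains aₚ but not bₚ, so X is a cut, and at least c edges have exactly one end in X. The two ends of each such edge have different labels, so by (1) its entry in WS is nonzero. If W is an attack, these entries are integers, and hence ‖WS‖₁ ≥ c. ∎

The second assertion is Theorem 2 of [3] in full. It allows real weights, attacks of any size, and attacks that combine several buckets. The proof also applies unchanged if all buckets share one node 0, since every terminal has the same label.

**Example 2.** *The attack in Section I is W = [1, −1, 1]. The labels are φ(1) = φ(3) = 1 and φ(2) = φ(0) = 0. The cut X = {1, 3} is crossed by exactly two edges, those of Frank and Harry.*

The anonymization algorithm of [3] ensures that c > 2(e − 1) before each release. Theorem 1 then shows that every attack has size greater than e − 1. Sizes are integers: corresponding rows of S and U have the same sum, so WU = 0 forces the entries of WS to sum to zero, which makes ‖WS‖₁ even. Every attack therefore has size at least e.

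### B. Tightness

The proof of Theorem 1 never used the condition WU = 0. Reading (1) backwards shows that this is the only source of slack in the bound.

**Proposition 1.** *Let S satisfy (L), and let X be a cut of value c.*

*(1) There is an integer vector W such that WS has exactly c nonzero entries, each equal to ±1.*

*(2) Suppose that the rows of U in the bucket of X are proportional, as they are in the scheme of [3]. If equally many edges enter and leave X, then 2·Min_Eqi(S, U) = c.*

*Proof.* On the nodes of the bucket of X, put φ(v) = 1_X(v) − 1_X(0). Give each row k of this bucket the weight wₖ = φ(k) − φ(k⁺), where k⁺ is the next row, or the terminal if k is last. Give all other rows weight 0. The sums telescope, so φ is the labeling used in Theorem 1. By equation (1), the entry (WS)ₚ is 1 if the edge of p leaves X, −1 if it enters X, and 0 otherwise. This proves the first claim.

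For the second, write the rows of U in this bucket as sₖu, where sₖ is the number of tuples in row k and u is a fixed vector. Then

$$WU=\Big(\sum_k w_k s_k\Big)u=\Big(\sum_p (WS)_p\Big)u=0 .$$

So W is an attack of size c/2, and Theorem 1 gives equality. ∎

## V. Hardness of the Exact Value

For completeness we also derive Theorem 1 of [3], without its Lemma 2. Unlike Section IV, this section depends on a deep external result, whose proof we do not claim to simplify.

**Fact** ([2, Theorem 1.4], case p = 1; see also [8, Theorem 1.8]). *Given a nonsingular integer d × d matrix B and a positive integer R, it is NP-hard under deterministic polynomial-time many-one reductions to decide whether ‖Bz‖₁ ≤ R for some nonzero z ∈ ℤᵈ.*

**Theorem 2.** *Computing Min_Eqi(S, U) is NP-hard for general person and value matrices, which need not satisfy (L) or m-invariance. This holds whether W ranges over real or over integer vectors.*

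*Proof.* Given B and R, take an integer K > R·Σᵢⱼ|(B⁻¹)ᵢⱼ| of polynomial bit length. Stack KB on top of the identity matrix to form C, so that ‖Cz‖₁ = K‖Bz‖₁ + ‖z‖₁. If ‖Bz‖₁ ≤ R, then ‖z‖₁ < K. Since ‖Bz‖₁ is an integer, it follows that for z ∈ ℤᵈ,

$$\|Bz\|_1\le R \iff \|Cz\|_1<K(R+1).$$

It therefore suffices to construct S and U with Min_Eqi(S, U) equal to the minimum of ‖Cz‖₁ over nonzero z ∈ ℤᵈ.

Consider programs that start from (w₁, …, w_d) = z and perform steps

$$w_k=-\sum_{j\in E_k}w_j,\qquad E_k\subseteq\{1,\dots,k-1\}. \tag{2}$$

A constant number of such steps can negate, copy, add or double. Using the binary expansions of the entries of C, we obtain a program of polynomial length that computes $w_{\alpha_i}=(Cz)_i$ and $w_{\beta_i}=-(Cz)_i$ for every row i of C.

Create one partition for each variable wₖ, each in its own snapshot, and fill the partitions as follows.

- For each step k, one tuple lies in the partitions indexed by Eₖ ∪ {k}. No other tuple has its sensitive value.
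- For each i, one tuple lies only in partition αᵢ and another lies only in partition βᵢ. They share a sensitive value that no other tuple has.

The condition WU = 0 now consists of the equations (2) and the equations $w_{\alpha_i}+w_{\beta_i}=0$, which follow from (2). So WU = 0 holds exactly when W is the run of the program on some z ∈ ℝᵈ. In that case WS consists of zeros, Cz and −Cz.

Because z is part of Cz, the vector WS is a nonzero integer vector exactly when z is. The weights W are then integers as well, and the size of the attack is ‖Cz‖₁. ∎

Any proof of Theorem 2 must also establish the hardness of the ℓ₁ shortest vector problem. Indeed, the integer vectors WS with WU = 0 form a lattice, a basis of which can be computed in polynomial time [5], and its least nonzero ℓ₁ norm is 2·Min_Eqi(S, U).

## VI. Conclusions

When each tuple occupies consecutive snapshots of one bucket, any weighted sum of the partitions is a difference of node labels. The min-cut bound of [3] follows at once, and the cut value is exactly the least number of tuples that a nonzero sum can involve.

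Two extensions seem worth studying. The first is to allow a tuple to leave and later return under the same identity, in which case it no longer corresponds to a single edge. The second is to bound adversaries whose inferences go beyond the linear combinations of Definition 2.
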